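# Centerpoints for Integrated Depths: Dimension-Free Bounds, Optimality and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Rado's theorem, every distribution on $\mathbb R^d$ has a point of halfspace depth at least $1/(d+1)$, a guarantee that vanishes in high dimension. The integrated rank-weighted (IRW) depth and its affine-invariant version (AI-IRW) replace the worst direction by a random one. We prove the corresponding centerpoint theorem, in which the dimension disappears. For every distribution and every $k\ge 8$, some point has univariate depth at least $1/(20k)$ in all but a fraction $k^{-k/2}$ of the directions. This is optimal up to the constants. There is also a fixed point that has halfspace depth of order at least $1/m$ in all but an exponentially small fraction of the $m$-dimensional projections. A summability criterion determines which guarantees a single point can meet for all $k$ at once. Finally, the maximal IRW and AI-IRW depths are always at least $1/3$, which is sharp for every $d\ge2$, and the worst-case breakdown point of the IRW median is exactly $1/3$. No symmetry or smoothness is assumed, and moments are needed only to define the covariance whitening.

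## 1. Introduction

A depth function is useful only if some points are deep. For the halfspace depth of Tukey (1975), this is ensured by the centerpoint theorem of Rado (1946), from which Donoho and Gasko (1992) derived the robustness of the Tukey median. The constant $1/(d+1)$ is sharp, so that guarantees in high dimension require a shape assumption such as symmetry or log-concavity.

In practice, the infimum over all directions is often replaced by a minimum over random directions (Dyckerhoff, 2004; Cuesta-Albertos and Nieto-Reyes, 2008) or by an average (Cuevas and Fraiman, 2009). Averaging the univariate halfspace depth gives the IRW depth of Ramsay et al. (2019). Staerman et al. (2021) made it affine-invariant by whitening the directions. They motivate averaging partly by its insensitivity to a few unfavorable directions. They also observe numerically that, under a robust whitening, the robustness of the AI-IRW depth is limited by that of the IRW depth itself.

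Two questions follow. How rare can the unfavorable directions be made, for an arbitrary distribution? And how much robustness does averaging provide? Concentration of measure does not answer the first one, because the mass of a halfspace may be a discontinuous function of its normal and the distribution may involve many unrelated scales.

We show that, at a suitable point, the directions of univariate depth less than $\alpha$ have probability at most $\alpha^{c/\alpha}$, whatever the distribution and the dimension. The regular simplex shows that this is the right order. The point is a weighted mean, whose weights balance ridge leverage scores. This amounts to whitening the data only up to a prescribed effective dimension. A separate argument, based on an inequality for triples of unit vectors, answers the second question with the exact constant $1/3$.

Section 2 fixes the notation. Section 3 states the centerpoint theorems and their converses, and Section 4 draws the statistical consequences. Open questions are listed in Section 5. The proofs are in the Appendix.

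## 2. Background and Motivations

Let $X$ have an arbitrary Borel distribution $P$ on $\mathbb R^d$. The univariate depth of $x$ in direction $u$ is
$$D_u(x,P)=\min\big\{\mathbb P(\langle u,X-x\rangle\le0),\ \mathbb P(\langle u,X-x\rangle\ge0)\big\},$$
and the halfspace depth is $\inf_uD_u(x,P)$.

**Definition 2.1 (Integrated depth).** Let $\Sigma$ be positive definite and let $W,W_1,W_2,\dots$ be independent with law $\mathcal N(0,\Sigma^{-1})$. Set
$$D_\Sigma(x,P)=\mathbb E\,D_W(x,P),\qquad D^{(m)}(x,P)=\inf_{u\in\operatorname{span}(W_1,\dots,W_m)}D_u(x,P).$$

The choice $\Sigma=I$ gives the IRW depth $D_{\rm IRW}$, and $\Sigma=\operatorname{Cov}(X)$ gives the AI-IRW depth. Any other scatter matrix may be used. The random variable $D^{(m)}(x,P)$ is the halfspace depth of $x$ after the random projection $y\mapsto(\langle W_j,y\rangle)_{j\le m}$.

**Remark 2.2 (Ties).** Staerman et al. (2021) take one of the two half-lines open. This changes $D_\Sigma(x,P)$ only when $x$ is an atom. As in Rado's theorem, closed half-lines are needed here, since a Dirac mass would otherwise have zero depth everywhere.

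Drawing $x$ from $P$ makes its rank in each direction uniform, up to ties. Hence $\sup_xD_\Sigma(x,P)\ge1/4$ and $\inf_x\mathbb P(D_W(x,P)<\alpha)\le2\alpha$. For general laws of directions, this linear order cannot be improved. Indeed, if $P$ is uniform on the $n$ vertices of a simplex, every $x$ has depth at most $1/n$ along one of the $n$ facet normals. The situation is very different for the laws of Definition 2.1.

## 3. Dimension-Free Centerpoints - Existence and Optimality

Our main result distributes a unit budget among scales $k$.

**Theorem 3.1.** *Let $P$ be any distribution on $\mathbb R^d$ and $\Sigma$ any positive definite matrix. Let $(a_k)_{k\ge2}$ be nonnegative with $\sum_ka_k\le1$. There is a point $x^*$ with the following properties for all $k\ge2$.*

*(i) For every $\theta\in(0,1/2)$,*
$$\mathbb P\Big(D_W(x^*,P)<\frac{\theta a_k}{k+2}\Big)\le\frac{(k+2)^2}{\theta}\Big(\frac{2e\theta}{1-2\theta}\Big)^kk^{-k/2}.$$

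*(ii) For every $m\ge1$,*
$$\mathbb P\Big(D^{(m)}(x^*,P)<\frac{a_k}{4(k+2)}\Big)\le9^m(k+4)e^{-k/150}.$$

Since $16(k+2)^2(e/7)^k\le1$ for $k\ge8$, the choice $\theta=1/16$ gives
$$\mathbb P\Big(D_W(x^*,P)<\frac{a_k}{20k}\Big)\le k^{-k/2},\qquad k\ge8.\tag{1}$$
For a single scale one takes $a_k=1$.

**Random projections.** With $k=2000m$ and $a_k=1$, assertion (ii) gives
$$\mathbb P\big(D^{(m)}(x^*,P)\ge10^{-4}/m\big)\ge1-e^{-3m}.$$
Rado's theorem provides a point of depth $1/(m+1)$ in each projection separately. Up to a constant factor, one point chosen in advance thus serves almost all projections. The case $m=d$ recovers Rado's theorem up to that factor, which we have not optimized.

**Sharpness.** In the next two statements $\Sigma=I$. Let
$$\delta(\alpha)=\sup_{d,P}\ \inf_x\ \mathbb P\big(D_W(x,P)<\alpha\big).$$

**Theorem 3.2.** *(i) As $\alpha\to0$,*
$$\alpha^{(1/2+o(1))/\alpha}\le\delta(\alpha)\le\alpha^{(1/4-o(1))/\alpha}.$$

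*(ii) Let $(\alpha_k)_{k\ge1}$ be positive and nonincreasing. Then $\sum_k\alpha_k<\infty$ if and only if there is $k_0$ such that every distribution $P$, in every dimension, has a point $x$ with*
$$\mathbb P\big(D_W(x,P)<\alpha_k\big)\le k^{-k}\quad\text{for all }k\ge k_0.$$

Thus $\alpha_k=1/(k\log^2k)$ is achievable at all large scales simultaneously, whereas $1/(k\log k)$ is not. In particular, the budget in Theorem 3.1 cannot be removed. The same bounds determine the centerpoint constant of the random Tukey depth up to a factor of two.

**Corollary 3.3.** *As $m\to\infty$,*
$$\Big(\frac14-o(1)\Big)\frac{\log\log m}{\log m}\le\inf_{d,P}\ \sup_x\ \mathbb E\min_{j\le m}D_{W_j}(x,P)\le\Big(\frac12+o(1)\Big)\frac{\log\log m}{\log m}.$$

**The mean depth.** For the integrated depth itself the constant can be found exactly. A spatial median of $X$ is a minimizer of $y\mapsto\mathbb E[\|X-y\|-\|X\|]$. One always exists.

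**Theorem 3.4.** *If $\Sigma^{-1/2}x$ is a spatial median of $\Sigma^{-1/2}X$, then $D_\Sigma(x,P)\ge1/3$. Moreover, for every $d\ge2$,*
$$\inf_P\ \sup_xD_{\rm IRW}(x,P)=\frac13 .$$

The spatial median does not satisfy Theorem 3.1. Put masses $\frac12-\eta,\frac12-\eta,2\eta$ on three unit vectors with weighted sum zero. The origin is then the spatial median, and its univariate depth is $2\eta$ with probability of order $\eta$.

**Remark 3.5 (Whitened directions).** All the converses above also hold with $\Sigma=\operatorname{Cov}(X)$, that is, for the AI-IRW depth. Our examples have a mean $\mu$ and a covariance $C$. For large $\lambda$, the mixture
$$(1-\eta)P+\eta\,\mathcal N\big(\mu,\eta^{-1}(\lambda I-(1-\eta)C)\big)$$
has covariance $\lambda I$, and it changes each $D_u$ by at most the arbitrarily small amount $\eta$.

**Remark 3.6 (Related work).** Adiprasito et al. (2020, Theorem 7.1) prove a different no-dimension centerpoint theorem. For data in a unit ball, they find a ball of radius $k^{-1/2}$ such that every halfspace containing it has mass at least $1/k$. That statement depends on the scale of the data and does not control halfspaces through a point. Briend et al. (2023) study depth in random directions for isotropic log-concave laws. We know of no earlier distribution-free bound of the type of Theorem 3.1.

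Our weights are a regularized form of radial isotropic position (Tyler, 1987; Barthe, 1998; Forster, 2002). Cherapanamjeri (2024) used that position to compute approximate centerpoints, with dimension-dependent depth; see also arXiv:2612.19446. Regularized Tyler estimators appear in Chen et al. (2011), and ridge leverage scores in Alaoui and Mahoney (2015).

Lemma A.3, which underlies Theorem 3.4, sharpens a step in the Max-Bisection analysis of Frieze and Jerrum (1997). It replaces the Goemans–Williamson constant $0.878\ldots$ by the optimal $8/9$. Their estimate would give $0.325$ in place of $1/3$. Passing from pairs to triples is an idea familiar from Bachoc and Vallentin (2008).

## 4. Robustness and Finite-Sample Analysis

The function $D_\Sigma(\cdot,P)$ is upper semicontinuous and vanishes at infinity, so it has maximizers. The breakdown of such medians was studied by Ramsay et al. (2019). Theorem 3.4 determines its worst-case value.

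**Theorem 4.1.** *(i) Suppose that $\mathbb P(\|X-x_0\|>r)\le\eta$, that $P'$ is within total variation distance $\varepsilon$ of $P$, and that $\varepsilon+\eta<1/3$. Let $\Sigma$, which may depend on $P'$, have condition number $\chi$. Every maximizer $x$ of $D_\Sigma(\cdot,P')$ satisfies*
$$\|x-x_0\|\le\frac{r\sqrt\chi}{1/3-\varepsilon-\eta}.$$

*(ii) For every $d\ge2$ and $\varepsilon\in(1/3,1/2)$, there are a compactly supported $P$ and points $y_n$ such that all IRW medians of $(1-\varepsilon)P+\varepsilon\delta_{y_n}$ tend to infinity.*

The IRW median therefore has breakdown point at least $1/3$ at *every* distribution. For the Tukey median, Donoho and Gasko (1992) obtain this value under central symmetry. With a scatter functional of breakdown point $\varepsilon_S$, the AI-IRW median has breakdown point at least $\min(1/3,\varepsilon_S)$, in line with the experiments of Staerman et al. (2021).

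The sample size needed to find a centerpoint is also dimension-free.

**Proposition 4.2.** *Fix $\Sigma$, $k\ge8$ and $\gamma\in(0,1)$. Let $\widehat P$ be the empirical measure of $n\ge800k^2\log(2k^{k/2}/\gamma)$ independent copies of $X$. With probability at least $1-\gamma$ over the sample, every point $\hat x$ satisfying (1) for $\widehat P$ with $a_k=1$ also satisfies*
$$\mathbb P_W\Big(D_W(\hat x,P)<\frac1{40k}\Big)\le2k^{-k/2}.$$

## 5. Conclusion

The dependence on the dimension in Rado's theorem is caused by a very small set of directions, whose measure we have determined up to a factor of two in the exponent. Depths built from random directions consequently have deep points in every dimension, and the IRW median is robust at every distribution.

We have not closed that factor of two. A natural conjecture is that the regular simplex is asymptotically extremal. Also, although the weights come from a smooth convex program, we have not analyzed the time needed to solve it.

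# Appendix

Part A collects the tools and Part B proves the theorems. Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables.

## A. Preliminary Results

### A.1. Classical Inequalities

**Lemma A.1.** *Let $Z,Z'$ be centered Gaussian vectors and $C$ a symmetric convex set.*

*(a) (Anderson, 1955.) If $\operatorname{Cov}Z\succeq\operatorname{Cov}Z'$, then $\mathbb P(Z\in C)\le\mathbb P(Z'\in C)$.*

*(b) (Khatri, 1967; Šidák, 1967.) For a linear form $\ell$ and $t\ge0$,*
$$\mathbb P(Z\in C,\,|\ell(Z)|>t)\le\mathbb P(Z\in C)\,\mathbb P(|\ell(Z)|>t).$$

*(c) (Geometric Brascamp–Lieb inequality; Ball, 1989.) Let $u_i$ be unit vectors and $c_i>0$, with $\sum c_iu_iu_i^\top\preceq I$. For a standard Gaussian vector $g$ and measurable $f\ge0$,*
$$\mathbb E\prod_if(\langle g,u_i\rangle)^{c_i}\le(\mathbb Ef(\xi))^{\sum c_i}.$$

*(d) (Laurent and Massart, 2000.) If $\lambda_i\in[0,1]$ and $\kappa=\sum\lambda_i$, then*
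$$\mathbb P\Big(\Big|\sum\lambda_i\xi_i^2-\kappa\Big|>2\sqrt{\kappa t}+2t\Big)\le2e^{-t}.$$

*(e) (Vershynin, 2012.) The sphere $\mathbb S^{m-1}$ has a $1/4$-net with at most $9^m$ points. The maximum over the sphere exceeds the maximum over the net by a factor of at most $4/3$ for a seminorm, and at most $2$ for the absolute value of a quadratic form.*

Assertion (c) is usually stated for decompositions of the identity. One completes the sum to such a decomposition and attaches the constant function $1$ to the added vectors.

We also use Sheppard's formula: a uniformly random hyperplane through the origin separates two vectors at angle $\varphi$ with probability $\varphi/\pi$.

By the portmanteau theorem, $D_u(x,P)$ is jointly upper semicontinuous in $(u,x,P)$, for weak convergence of $P$. Upper semicontinuity in $(x,P)$ passes to infima and to averages over $u$.

### A.2. Balancing Ridge Leverage Scores

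**Lemma A.2.** *Let $X_1,\dots,X_n$ be affinely independent points. Let $K\subset\{2,\dots,n-3\}$, and let $(a_k)_{k\in K}$ be positive with sum $1$. There are $w_i>0$ and $t_k>0$ such that, for every $x$ and every $k\in K$, the matrices*
$$\Gamma_k=\big(t_kw_iw_j\langle X_i-x,X_j-x\rangle\big)_{i,j\le n},\qquad H_k=\Gamma_k(I+\Gamma_k)^{-1}$$
*satisfy*
$$k+1\le\operatorname{tr}H_k\le k+2,\qquad\max_i\,(H_k)_{ii}\le\frac{k+2}{a_kn}.$$

*Proof.* Let $G$ be the Gram matrix of the vectors $X_i-x$. For a nonempty $J\subset\{1,\dots,n\}$, pick $j_0\in J$ and subtract row and column $j_0$ from the others. This gives
$$\det(G_J+\lambda\mathbf 1\mathbf 1^\top)=\det G_J+\lambda v_J,$$
where $v_J$ is the Gram determinant of $(X_j-X_{j_0})_{j\in J\setminus\{j_0\}}$, and $v_J=1$ for singletons. Each $v_J$ is positive and does not depend on $x$. For $y\in\mathbb R^n$, put
$$Q(y)=\sum_{J\ne\emptyset}v_J\exp\Big(\sum_{j\in J}y_j\Big),\qquad\ell_i(y)=\partial_i\log Q(y)>0.$$

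Let $b_i=e^{y_i/2}$, $\Gamma=(b_ib_jG_{ij})$ and $H^\lambda=I-(I+\Gamma+\lambda bb^\top)^{-1}$. Expanding in principal minors,
$$\det(I+\Gamma+\lambda bb^\top)=\det(I+\Gamma)+\lambda Q(y).$$
The logarithmic derivative of the left side in $y_i$ is $H^\lambda_{ii}$. Hence $H^\lambda_{ii}\to\ell_i(y)$ as $\lambda\to\infty$. The matrix $H^\lambda-H^0$ has rank at most one and lies between $0$ and $I$. Therefore
$$H^0_{ii}\le\ell_i(y),\qquad\sum_i\ell_i(y)-1\le\operatorname{tr}H^0\le\sum_i\ell_i(y).\tag{2}$$

For $k\in K$, let $\beta=(k+2)/n\in(1/n,1)$ and $\Phi_k(y)=\log Q(y)-\beta\sum_iy_i$. Up to an additive constant, $\Phi_k$ is at least the positively homogeneous function
$$\max_{J\ne\emptyset}\sum_{j\in J}y_j-\beta\sum_iy_i.$$
If some $y_i>0$, this equals $(1-\beta)\sum y_i^++\beta\sum y_i^-$. Otherwise it is at least $(\beta-1/n)\|y\|_1$. So $\Phi_k$ is coercive.

The tuples $(y+s_k\mathbf 1)_{k\in K}$ form a linear space, so the function
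$$(y,s)\mapsto\sum_{k\in K}\frac{a_k}{k+2}\,\Phi_k(y+s_k\mathbf 1)$$
attains its minimum. At a minimizer, differentiation in $s_k$ and in $y_i$ gives
$$\sum_i\ell_i(y+s_k\mathbf 1)=k+2,\qquad\sum_k\frac{a_k}{k+2}\,\ell_i(y+s_k\mathbf 1)=\frac1n .$$
Take $w_i=e^{y_i/2}$ and $t_k=e^{s_k}$, and apply (2) at $y+s_k\mathbf 1$. ∎

### A.3. Centered Measures on the Sphere

**Lemma A.3.** *If $S_1,S_2$ are i.i.d. unit vectors with mean zero, then*
$$\mathbb E\,\tfrac2\pi\arcsin\langle S_1,S_2\rangle\le\tfrac19 .$$

Equivalently, their mean angle is at least $80^\circ$. The equilateral triangle gives equality.

*Proof.* Put $T=\langle S_1,S_2\rangle$, so that $\mathbb ET=0$. Let $S_3$ be a third independent copy. Let $A=\|S_1-S_2\|^2$, and let $B,C$ be the other two squared distances. The Gram determinant $\Delta\ge0$ of the three vectors satisfies
$$4\Delta=2(AB+BC+CA)-A^2-B^2-C^2-ABC.$$
Consequently
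$$\sum_{\rm cyc}A(3-A)(B+C-A)=12\Delta+\sum_{\rm cyc}A(A-B)(A-C)\ge0,$$
by Schur's inequality. We have $A(3-A)=2(1-T)(1+2T)$. Since $\mathbb ES_3=0$, we also have $\mathbb E[B+C-A\mid S_1,S_2]=2(1+T)$. Taking expectations gives
$$\mathbb E[(1+2T)(1-T^2)]\ge0.\tag{3}$$

Let $c=\frac23\big(\frac89-\frac4{\pi\sqrt3}\big)\in(0.1,0.103)$ and
$$f(t)=\tfrac19+\tfrac89t-c(1+2t)(1-t^2)-\tfrac2\pi\arcsin t.$$
By (3), it suffices to show that $f\ge0$ on $[-1,1]$. We have $f(-\frac12)=f'(-\frac12)=f(1)=0$ and
$$f''(t)=c(2+12t)-\tfrac2\pi t(1-t^2)^{-3/2}.$$
For $s\in[0,1)$, the bound $(1-s^2)^{-3/2}\ge1+\frac32s^2$ gives
$$f''(-s)\ge0.2-0.6s+0.9s^3\ge0.2-0.4\sqrt2/3>0.$$
On $[0,1)$, the function $f''$ is concave, starts positive and tends to $-\infty$. Thus, for some $t_0\in(0,1)$, $f$ is convex on $[-1,t_0]$ and concave on $[t_0,1]$. On the first interval $f\ge0$, by tangency at $-\frac12$. On the second, $f\ge\min\{f(t_0),f(1)\}=0$. ∎

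### A.4. Shallow Directions of a Simplex

**Lemma A.4.** *Let $\Sigma=I$ and $P=\sum_{j\in J}p_j\delta_{\sigma_je_j}$, where $J$ is finite, the $e_j$ are orthonormal and $\sigma_j>0$. Let $\beta_j>0$ with $\sum\beta_j\le1$. For every $x$ there is $i\in J$ such that, for all $\epsilon>0$,*
$$\mathbb P\big(D_W(x,P)\le p_i\big)\ge\tfrac12\,\mathbb P(\sigma_i\xi>2\epsilon/\beta_i)\prod_{j\ne i}\mathbb P(\sigma_j|\xi|\le\epsilon).$$

*Proof.* Write $x=\sum\lambda_j\sigma_je_j+x'$, where $\sum\lambda_j=1$ and $x'$ is orthogonal to all differences of atoms. Let $i$ attain $M=\max_j|\lambda_j|/\beta_j$. Then $1\le\sum|\lambda_j|\le M$.

Put $G_j=\sigma_j\langle W,e_j\rangle$ and let $\mathcal E$ be the event $\sum_l\lambda_lG_l>\max_{j\ne i}G_j$. If $\operatorname{sign}(\lambda_i)G_i>2\epsilon/\beta_i$ and $|G_j|\le\epsilon$ for all $j\ne i$, then
$$\sum_l\lambda_lG_l>2M\epsilon-M\epsilon\ge\epsilon,$$
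so $\mathcal E$ holds.

The event $\mathcal E$ depends only on the differences $G_l-G_j$. It is therefore independent of $\{\langle W,x'\rangle\ge0\}$, which has probability at least $1/2$. When both events occur, the halfspace $\{y:\langle W,y-x\rangle\ge0\}$ contains no atom other than possibly the $i$-th. ∎

## B. Technical Proofs of the Main Results

### B.1. Proof of Theorem 3.1

Replacing $X$ by $\Sigma^{-1/2}X$, we assume $\Sigma=I$. Until B.1.4, $P$ is uniform on affinely independent points $X_1,\dots,X_n$, and $(a_k)$ is as in Lemma A.2. With the weights of that lemma, set
$$x^*=\sum_iw_iX_i\Big/\sum_iw_i.$$

#### B.1.1. A Constraint on Shallow Directions

Fix $k\in K$. Let $\Gamma,H$ be the matrices $\Gamma_k,H_k$ at $x^*$, and put
$$\kappa=\operatorname{tr}H\in[k+1,k+2],\qquad h=\frac{k+2}{a_kn}.$$
Since $H$ is positive semidefinite, $|H_{ij}|\le h$ for all $i,j$. Define
$$z(u)=\big(\sqrt{t_k}\,w_i\langle u,X_i-x^*\rangle\big)_{i\le n}.$$
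The coordinates of $z(u)$ sum to zero, and $Z=z(W)$ has law $\mathcal N(0,\Gamma)$.

For $z\in\mathbb R^n$ and $p\ge2$, put
$$\rho(z)=h^{-1/2}(I-H)z,\qquad A(z)=\sqrt h\,\|z\|_1,\qquad B_p(z)=\Big(h\sum_i|\rho_i(z)|^p\Big)^{1/p}.$$
Both $A$ and $B_p$ are norms. From $|(Hz)_i|\le h\|z\|_1$ we get
$$h^{-1/2}|z_i|\le A(z)+|\rho_i(z)|.\tag{4}$$

Suppose that $D_u(x^*,P)<\theta a_k/(k+2)$, and let $z=z(u)$. Then $z\neq0$. One of the sets $\{i:z_i\ge0\}$ and $\{i:z_i\le0\}$, call it $J$, satisfies $h|J|<\theta$. Because the coordinates sum to zero, $J$ carries half of $\|z\|_1$. Multiply (4) by $h$, sum over $J$ and apply Hölder's inequality. This gives $A/2\le\theta A+\theta^{1-1/p}B_p$, that is,
$$(\tfrac12-\theta)\,A(z)\le\theta^{1-1/p}B_p(z).\tag{5}$$

We show that (5) is unlikely. The vector $(I-H)Z$ has covariance $H(I-H)\preceq H$, so $\operatorname{Var}\rho_i(Z)\le H_{ii}/h\le1$. Since $p\ge2$ and $\mathbb E|\xi|^p\le p^{p/2}$,
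$$\mathbb E\,B_p(Z)^p\le\kappa\,p^{p/2}.\tag{6}$$

#### B.1.2. Assertion (i)

Let $Z'=H^{1/2}g$ with $g$ standard Gaussian. Write the nonzero rows of $H^{1/2}$ as $\sqrt{H_{ii}}\,u_i$ with $\|u_i\|=1$. Then
$$\sum_iH_{ii}u_iu_i^\top=H\preceq I,\qquad A(Z')\ge\sum_iH_{ii}|\langle g,u_i\rangle|.$$
By Lemma A.1(c), for $t>0$,
$$\mathbb Ee^{-tA(Z')}\le(\mathbb Ee^{-t|\xi|})^\kappa\le t^{-\kappa}.$$
As $\Gamma\succeq H$, Lemma A.1(a) and Markov's inequality with $t=\kappa/s$ give
$$\mathbb P(A(Z)\le s)\le(es/\kappa)^\kappa,\qquad s>0.$$
Integrating this bound and using $\kappa\ge k+1$,
$$\mathbb E\,A(Z)^{-k}\le\frac\kappa{\kappa-k}\Big(\frac e\kappa\Big)^k\le\kappa\Big(\frac ek\Big)^k.\tag{7}$$

Integrating Lemma A.1(b) over the level sets of $A$ and of $|\rho_i|$ yields
$$\mathbb E\big[|\rho_i(Z)|^kA(Z)^{-k}\big]\le\mathbb E|\rho_i(Z)|^k\;\mathbb EA(Z)^{-k}.$$
Multiply by $h$, sum over $i$, and use (6) and (7):
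$$\mathbb E\big[(B_k(Z)/A(Z))^k\big]\le\kappa^2e^kk^{-k/2}.$$
By Markov's inequality, (5) with $p=k$ has probability at most
$$\theta^{k-1}(\tfrac12-\theta)^{-k}\kappa^2e^kk^{-k/2}.$$
Since $\kappa\le k+2$, this proves (i).

#### B.1.3. Assertion (ii)

The bound exceeds $1$ when $k<300$. So let $p=k/150\ge2$ and $\theta=1/4$. Then (5) implies $A\le2B_p$. Consider the quadratic form
$$q(z)=z^\top(I-H)z=h\sum_ih^{-1/2}z_i\,\rho_i(z).$$
The indices with $|\rho_i|\le B_p$ contribute at most $AB_p$. For the others, use (4) together with
$$h\sum_{|\rho_i|>B_p}|\rho_i|^j\le B_p^{\,j},\qquad j=1,2.$$
They contribute at most $AB_p+B_p^2$. Hence (5) implies
$$q(z)\le5B_p(z)^2.\tag{8}$$

For $v\in\mathbb S^{m-1}$, let $Z_v=z(\sum_jv_jW_j)$, which has law $\mathcal N(0,\Gamma)$. Then $q(Z_v)$ is distributed as $\sum\lambda_i\xi_i^2$, where the $\lambda_i$ are the eigenvalues of $H$. Apply Lemma A.1(d) with $t=\kappa/100$, and Markov's inequality with (6), at every point of the net of Lemma A.1(e). Outside an event of probability
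$$9^m\big(2e^{-\kappa/100}+\kappa e^{-p}\big)\le9^m(k+4)e^{-k/150},$$
all net points satisfy $|q(Z_v)-\kappa|\le0.22\kappa$ and $B_p(Z_v)\le e\sqrt p$. Every unit vector $v$ then satisfies
$$q(Z_v)\ge0.56\kappa>k/2,\qquad5B_p(Z_v)^2\le\tfrac{80}9e^2p<k/2.$$
So (8) fails for all $v$, which proves (ii).

#### B.1.4. Arbitrary Distributions

By upper semicontinuity and Fatou's lemma, bounds (i) and (ii) are preserved when the points converge and the distributions converge weakly.

First let $P$ be uniform on any $n$ points, with repetitions allowed. The points $(X_i,\epsilon e_i)\in\mathbb R^{d+n}$ are affinely independent. The corresponding $x^*$ lies in their convex hull, so along a sequence $\epsilon\to0$ it converges to some $(x,0)$. In the limit the last $n$ Gaussian coordinates play no role. Hence $x$ satisfies both bounds for $P$.

Now let $P$ and $(a_k)$ be arbitrary. We may assume that some $a_k>0$. Take uniform measures $P_n$ on $n$ points converging weakly to $P$, for instance empirical measures. For large $n$, keep the positive $a_k$ with $k\le n-3$ and rescale them to sum to one. Rescaling only increases them. We obtain points $x_n$ satisfying (i) and (ii) for $P_n$ and all $k\le n-3$.

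It remains to show that $(x_n)$ is bounded. Fix $k$ with $a_k>0$, and take $\theta$ so small that the bound in (i) is less than $1$. Suppose that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to s$ along a subsequence. By tightness, $D_u(x_n,P_n)\to0$ for every $u\not\perp s$, which contradicts that bound. Any limit point of $(x_n)$ is the required $x^*$. ∎

### B.2. Proofs of Theorem 3.2 and Corollary 3.3

We use the inequality $\mathbb P(|\xi|\le t)\ge\frac12\min(t,1)$.

#### B.2.1. Assertion (i) and the Corollary

For the upper bound on $\delta(\alpha)$, apply Theorem 3.1(i) with $k=\lfloor\theta/\alpha\rfloor-2$ and $a_k=1$. This gives $\delta(\alpha)\le\alpha^{(\theta/2-o(1))/\alpha}$ for each $\theta<1/2$.

For the lower bound, let $P$ be uniform on $e_1,\dots,e_n$. Lemma A.4 with $\beta_j=1/n$ and $\epsilon=n^{-1/2}$ gives, for all $x$,
$$\mathbb P\big(D_W(x,P)\le1/n\big)\ge\tfrac12\mathbb P(\xi>2\sqrt n)\,(2\sqrt n)^{-(n-1)}\ge(c/n)^{n/2},\tag{9}$$
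where $c>0$ is absolute. Take $n=\lfloor1/\alpha\rfloor+1$.

For the corollary, fix $\eta\in(0,1)$ and put $L=\log m/\log\log m$. With $k=\lceil(2+\eta)L\rceil$ and $a_k=1$, the bound of Theorem 3.1(i) is $m^{-1-\eta/2+o(1)}$. So with probability tending to one, all $m$ depths of $x^*$ are at least $\theta/(k+2)$.

Conversely, with $n=\lfloor(2-\eta)L\rfloor$, inequality (9) bounds the expected minimum by $1/n+\exp(-m^{\eta/2-o(1)})$ for every $x$. Let $\eta\to0$ and $\theta\to1/2$. ∎

#### B.2.2. Assertion (ii)

Suppose that $\sum\alpha_k<\infty$. Set $a_N=20N\alpha_{N/4}$ when $N\ge N_0$ is a power of two, and $a_N=0$ otherwise. By Cauchy condensation, $\sum a_N\le1$ for a large enough $N_0\ge8$. Given $k\ge N_0$, let $N$ be the power of two with $N/4<k\le N/2$. Then $\alpha_k\le a_N/(20N)$, and (1) gives
$$\mathbb P\big(D_W(x^*,P)<\alpha_k\big)\le N^{-N/2}\le k^{-k}.$$

Suppose now that $\sum\alpha_k=\infty$, and fix $k_0\ge2$. By monotonicity, $\sum_j\alpha_{100j}=\infty$. We can therefore choose a finite set $J$ of integers $j\ge k_0$ and masses $0<p_j<\alpha_{100j}$ with sum one. Apply Lemma A.4 with
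$$\sigma_j=\exp(-\log^2j),\qquad\beta_j=j^{-2}.$$
Given $x$ and the resulting index $i$, take $\epsilon=\sigma_i/(2i^2)$. The factors in the lemma are bounded as follows.

- The leading factor is $\frac12\mathbb P(\xi>1)>0.079$.
- For $j\ge21i$, we have $\log^2j-\log^2i\ge3\log(ij)$, so $\epsilon/\sigma_j\ge j$. These factors have product at least $0.99$.
- For $j<21i$, we have $\log^2i-\log^2j\le2\log i\cdot\log_+(i/j)$. Each such factor is thus at least $i^{-4-2\log_+(i/j)}$. Since $\sum_{j\le i}\log(i/j)\le i$, their product is at least $i^{-86i}$.

As $0.079\cdot0.99>i^{-2i}$, we obtain, for $k=100i$,
$$\mathbb P\big(D_W(x,P)<\alpha_k\big)\ge i^{-88i}>k^{-k}.$$
So no point $x$ satisfies all the required bounds. ∎

### B.3. Proof of Theorem 3.4

#### B.3.1. The Lower Bound

We may assume $\Sigma=I$. Let $x$ be a spatial median, and put $S=(X-x)/\|X-x\|$ on $\{X\ne x\}$. The first-order condition is
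$$\big\|\mathbb E[S\,\mathbb I\{X\ne x\}]\big\|\le\mathbb P(X=x).$$
Every point of the unit ball is the mean of a random unit vector. We can therefore define $S$ on $\{X=x\}$, with extra randomization, so that $\|S\|=1$ and $\mathbb ES=0$.

Let $\psi(u)=\mathbb E\operatorname{sign}\langle u,S\rangle$. The event $\langle u,S\rangle\ge0$ implies $\langle u,X-x\rangle\ge0$, and likewise for $-u$. Hence $D_u(x,P)\ge(1-|\psi(u)|)/2$. By Sheppard's formula and Lemma A.3,
$$\mathbb E\,\psi(W)^2=\mathbb E\,\tfrac2\pi\arcsin\langle S_1,S_2\rangle\le\tfrac19.$$
Thus $\mathbb E|\psi(W)|\le1/3$, and $D_{\rm IRW}(x,P)\ge1/3$.

#### B.3.2. Sharpness

Three equal atoms do not suffice, because the atoms themselves have depth larger than $1/3$. We spread each of them inwards over many scales. For a unit vector $v$, let $P_{L,v}$ be the law of $(1-R_L)v$, where $-\log R_L$ is uniform on $[L,2L]$.

Let $(x_L)$ be any sequence, with $L\to\infty$. After passing to a subsequence, the law of $(X-x_L)/\|X-x_L\|$ under $P_{L,v}$ converges. The limit is a point mass if $x_L$ stays away from $v$. If $x_L\to v$, the limit has the form
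$$q\,\delta_{-v}+(1-q)\,\delta_s\tag{10}$$
for some $q\in[0,1]$ and unit vector $s$. Indeed, $X-x_L=(v-x_L)-R_Lv$, and the ratio of the norms of these two terms lies in $[1/L,L]$ with probability at most $2(\log L)/L$.

Let $v_1,v_2,v_3$ be unit vectors with sum zero, and put $P_L=\frac13\sum_iP_{L,v_i}$. The depth of $x_L$ depends only on the law of the direction of $X-x_L$. By upper semicontinuity, it suffices to show that $D_{\rm IRW}(0,\mu)\le1/3$ for every limit $\mu$ of these laws.

If $x_L$ stays away from all the $v_i$, then $\mu$ is a sum of three point masses of weight $1/3$. Hence $D_W(0,\mu)\le1/3$ almost surely.

Otherwise, say $x_L\to v_1$. Then $\mu$ puts mass $1/3$ on the direction of each of $v_2-v_1$ and $v_3-v_1$, mass $q/3$ on $-v_1$, and mass $(1-q)/3$ on $s$. The first two directions are separated with probability $1/3$. In that case, the side not containing $s$ has mass at most $(1+q)/3$. When they are not separated, their positive combination $-v_1$ lies on their side, and the other side has mass at most $(1-q)/3$. Therefore
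$$D_{\rm IRW}(0,\mu)\le\frac13\cdot\frac{1+q}3+\frac23\cdot\frac{1-q}3\le\frac13.\qquad∎$$

### B.4. Proof of Theorem 4.1

#### B.4.1. Assertion (i)

Put $t=r\sqrt\chi/\|x-x_0\|$. We may assume $t<1$. If $\|y-x_0\|\le r$, the angle between $\Sigma^{-1/2}(y-x)$ and $\Sigma^{-1/2}(x_0-x)$ is at most $\arcsin t$. So the hyperplane through $x$ with normal $W$ separates $y$ from $x_0$ with probability at most $t$. It follows that $D_\Sigma(x,P)\le\eta+t$. Theorem 3.4, applied to $P'$, gives
$$\tfrac13\le D_\Sigma(x,P')\le\varepsilon+\eta+t,$$
which is the claim.

#### B.4.2. Assertion (ii)

Let $b=(1-\varepsilon)/2<\varepsilon$ and $P_L=\frac12(P_{L,e_1}+P_{L,-e_1})$. Put
$$\Delta_L(x)=D_{\rm IRW}\big(x,(1-\varepsilon)P_L+\varepsilon\delta_{x+e_2}\big).$$
We claim that $\Delta_L<\varepsilon$ everywhere once $L$ is large.

*The region $\|x\|\le2$.* By compactness, it suffices to show that $D_{\rm IRW}(0,\mu)<\varepsilon$ for each limit law $\mu$ of directions along a sequence $x_L\to x$.

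If $x\ne\pm e_1$, then $\mu$ has mass $\varepsilon$ at $e_2$ and mass $b$ in each of the directions of $\pm e_1-x$. Almost surely, $D_W(0,\mu)\le b$ unless $e_2$ is separated from both of these, in which case $D_W(0,\mu)\le\varepsilon$. That separation has probability less than one, because the two directions cannot both equal $-e_2$.

If $x=e_1$, then by (10),
$$\mu=\varepsilon\delta_{e_2}+b(1+q)\delta_{-e_1}+b(1-q)\delta_s.$$
The vectors $e_2$ and $-e_1$ are separated with probability $1/2$. Arguing as in B.3.2,
$$D_{\rm IRW}(0,\mu)\le\tfrac12(\varepsilon+bq)+\tfrac12b(1-q)<\varepsilon.$$
The case $x=-e_1$ is symmetric.

*The region $\|x\|>2$.* On the axis $\mathbb Re_1$ we have $\Delta_L(x)=\varepsilon/2$. Off the axis, the random hyperplane through $x$ meets the axis at a point $\tau e_1$. The variable $\tau$ has a Cauchy density, proportional to $\|x-\tau e_1\|^{-2}$. On $[-1,1]$ this density lies between some $\phi>0$ and $9\phi$. Almost surely, the univariate depth is at most $\varepsilon$ if $|\tau|>1$, and equals $b$ if $|\tau|<1-e^{-L}$. Hence
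$$\Delta_L(x)-\varepsilon\le2\phi\big[9e^{-L}-(1-e^{-L})(\varepsilon-b)\big].$$
The bracket does not depend on $x$ and is negative for large $L$. This proves the claim.

Fix such an $L$, and let $P=P_L$ and $y_n=ne_2$. The point $y_n$ has depth at least $\varepsilon$ for $(1-\varepsilon)P+\varepsilon\delta_{y_n}$, so every median $x_n$ does too. Moving the atom from $y_n$ to $x_n+(y_n-x_n)/n$ does not change the depth of $x_n$. If a subsequence of $(x_n)$ converged to some $x$, upper semicontinuity would give $\Delta_L(x)\ge\varepsilon$. This contradicts the claim. ∎

### B.5. Proof of Proposition 4.2

Let $t=1/(40k)$. Call $u$ inaccurate if the empirical and true distribution functions of $\langle u,X\rangle$ differ by more than $t$ somewhere. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each fixed $u$ is inaccurate with probability at most $2e^{-2nt^2}\le\gamma k^{-k/2}$.

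By Fubini's theorem and Markov's inequality, with probability at least $1-\gamma$ the inaccurate directions have $W$-probability at most $k^{-k/2}$. In every other direction, $D_u(x,P)\ge D_u(x,\widehat P)-t$ for all $x$. Combining this with (1) for $\widehat P$ completes the proof. ∎
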